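# How Many Labels Can the Gates of a Normalization-Free ResNet Fit?

Claude

*Autonomous unpublished manuscript*

***Abstract*—A normalization-free residual network (N-F ResNet) of depth $H$ has $H-1$ scalar gates, one for each residual block. We freeze all weights at their Gaussian initialization, let the width tend to infinity, and ask how many arbitrary real labels the gates alone can fit to arbitrary accuracy. Counting parameters suggests at most $H-1$, and we prove this bound for softplus, GeLU and swish. For tanh, the answer is exactly $\lfloor (H-2)(H+3)/4\rfloor$. Up to this number of samples, the outputs are dense in label space with positive probability, which is close to one for deep networks. Beyond it, they almost surely form a closed null set. One more scalar, multiplying the output, raises the threshold to $2^{H-2}$, up to an additive error of two.**

## I. Introduction

Residual networks can be trained without normalization if each residual branch is multiplied by a trainable scalar [2], [3], which we call a *gate*. Zhang, Ling, Lin and Lin [1] study the following model of width $m$:

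$$
\begin{aligned}
x^{(1)}&=\sqrt{c_\sigma/m}\;\sigma(\mathbf W^{(1)}x),\\
x^{(h)}&=x^{(h-1)}+\frac{\alpha_h}{H\sqrt m}\,\sigma(\mathbf W^{(h)}x^{(h-1)}),\quad 2\le h\le H,\\
f(x,\alpha)&=a^\top x^{(H)}.
\end{aligned}\tag{1}
$$

Here $c_\sigma^{-1}=E\,\sigma(Z)^2$ for $Z\sim\mathcal N(0,1)$. Their analysis of gradient descent at large width rests on the Gram matrix of the last weight layer. The gates add a term of rank at most $H-1$, which is dropped from the lower bound.

We ask what the gates can do by themselves. *If the network is wide and its weights stay random, for how many samples can the gates bring the loss arbitrarily close to zero, whatever the labels?*

Our contributions are the following.

- For tanh, we determine the threshold exactly. It is $\lfloor(H-2)(H+3)/4\rfloor$, so $n$ labels need $2\sqrt n+O(1)$ gates. The 63 gates of a 64-layer network have threshold 1038.
- With a trainable output multiplier, the threshold lies between $2^{H-2}-2$ and $2^{H-2}$. For classification, the same lower bound holds without the multiplier.
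- For softplus, GeLU and swish, the threshold never exceeds the number of trained scalars. Activations that are treated alike in [1] therefore behave very differently here.

These results concern the existence of good gates. We do not claim that gradient descent finds them.

## II. Related Work

### A. Networks with few trained parameters

Frankle et al. [5] found that training only the normalization parameters of a random network gives substantial accuracy. Giannou et al. [6] proved that such parameters can reproduce any sufficiently small target network. Closest to our setting, Cuchiero et al. [7] interpolate finite datasets using scalar controls on a few fixed, possibly random, vector fields. Marcotte and Bruna [8] obtain exact interpolation from fixed families of residual blocks. By dimension counting, exact interpolation of all label vectors needs at least $n$ trained scalars.

Fewer parameters are known to suffice when the network is designed for the purpose. Koiran and Sontag [9] construct sigmoidal networks with quadratic VC dimension. Vardi et al. [10] memorize $n$ separated points with discrete labels using $\tilde O(\sqrt n)$ parameters. Shen et al. [11] store a target function in a few parameters, which a designed frozen network decodes.

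In our setting nothing is designed, and the number of trained scalars does not depend on the accuracy. To our knowledge, neither a sublinear upper bound nor a sharp threshold was known for this problem.

### B. Geometry of random networks and Gaussian fields

The wide limit and its Hermite calculus are standard [4], [12]. Poole et al. [13] showed that tanh networks with large weights stretch input curves exponentially in depth. Di Lillo et al. [14] showed that random networks with step activations are fractal functions of the input, and become rougher with depth. We use the same roughening mechanism, with the gates as the variables.

Covering arguments and second moments of occupation densities are the classical tools for deciding whether a Gaussian field hits points [15], [16]. In particular, the critical dimension of an anisotropic field is typically the sum of its inverse Hölder exponents [17]. Our field is regular at every finite gate vector and becomes rough only at infinity. The new ingredients are matching estimates across this transition and the thresholds that they produce.

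## III. Preliminaries

### A. Notations

We write $\dim$ for Hausdorff dimension, $|B|$ for the volume of a ball $B$, and $\mathbf C^{\circ k}$ for an entrywise matrix power. An *isonormal process* on a Hilbert space is a linear isometry from that space into centered Gaussian variables. The activation is $\sigma=\tanh$, except in Section IV-C.

*Assumption 1:* The entries of all $\mathbf W^{(h)}$ and of $a$ are independent $\mathcal N(0,1)$ variables, as in [4], and are frozen. The inputs $x_1,\dots,x_n\in\mathbb R^d$ are unit vectors, no two of them parallel. The depth satisfies $H\ge6$.

Let $\lambda$ be the smallest eigenvalue of the first-layer matrix $\mathbf K^{(1)}_{ij}=c_\sigma E[\sigma(w^\top x_i)\sigma(w^\top x_j)]$, where $w\sim\mathcal N(0,\mathbf I)$. By Hermite expansion, $\mathbf K^{(1)}$ is a convex combination of infinitely many entrywise powers of the input Gram matrix. These powers tend to $\mathbf I$, so $0<\lambda\le1$.

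Positive constants $c,C$ may depend on $H$, $\sigma$ and the inputs, unless they are called absolute. We set

$$Q=\frac{(H-2)(H+3)}4,\qquad q=2^{H-2}-1 .$$

For $H\ge 6$ we have $H-1<Q<(H-1)(H-2)/2<q$.

### B. Problem Setup

*Definition 1 (The infinitely wide network):* Let $\mathcal H_0=\mathbb R^d$. Recursively, let $W_h$ be an isonormal process on $\mathcal H_{h-1}$, independent of the earlier ones, and let $\mathcal H_h$ be the $L^2$ space generated by $W_1,\dots,W_h$. Put

$$z_i^{(1)}=\sqrt{c_\sigma}\,\sigma(W_1x_i),\qquad z_i^{(h)}=z_i^{(h-1)}+\frac{\alpha_h}{H}\,\sigma(W_hz_i^{(h-1)}).$$

For an isonormal process $A$ on $\mathcal H_H$, the output is $F(\alpha)=(Az_i^{(H)})_{i\le n}\in\mathbb R^n$.

*Lemma 1 (The wide limit):* For any Lipschitz activation, the finite-dimensional distributions of $\alpha\mapsto(f(x_i,\alpha))_{i\le n}$ converge to those of $F$ as $m\to\infty$.

The vectors $z_i^{(H)}$ are locally Lipschitz in $\alpha$. By Kolmogorov's criterion, we may take $F$ to be locally Hölder of every order below one. Hence

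$$\dim F(\mathbb R^{H-1})\le H-1.\tag{2}$$

*Definition 2 (Reachable labels):* Let

$$\mathcal R=\overline{\{F(\alpha):\alpha\in\mathbb R^{H-1}\}},\qquad \mathcal R^+=\overline{\{sF(\alpha):\alpha\in\mathbb R^{H-1},\ s>0\}}.$$

Thus $y\in\mathcal R$ exactly when $\inf_\alpha\frac12\|F(\alpha)-y\|_2^2=0$. The set $\mathcal R^+$ plays the same role when an output multiplier is also trained.

## IV. Main Results

### A. The exact capacity of the gates

*1) Proof sketch:* Suppose that the gates have order $R\gg1$. The output then has order $R$ as well. To fit given labels, the normalized output must fall into a ball of radius about $1/R$, which has probability about $R^{-n}$.

At this resolution, each tanh layer stretches distances by $\sqrt R$. The gate of layer $h$ therefore has about $R^{1+(H-h)/2}$ distinguishable settings. The first gate has fewer by a factor $R$, because it is used to raise the scale from $1$ to $R$. The product of these counts is $R^Q$, which suggests the threshold $n=Q$. A covering argument proves one direction. A second moment argument, averaged over many scales $R$, proves the other. Full proofs are in the Appendix.

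*2) Detailed Results:* We first replace the gates by angles. For $N\in[1,\infty]$ and a unit vector $e\in\mathcal H_{h-1}$, let

$$\nu(N)^2=E\,\sigma(NZ)^2,\qquad \Psi_N(e)=\frac{\sigma(NW_he)}{\nu(N)},\qquad \gamma(N)=\frac{E[Z\sigma(NZ)]}{\nu(N)},$$

where $\sigma(\infty\cdot t)=\operatorname{sign}t$. Both $\nu$ and $\gamma$ lie between a positive absolute constant and $1$.

Since $\sigma$ is odd, $\Psi_N(e)$ is a unit vector orthogonal to $\mathcal H_{h-1}$. Consequently $N_h=\|z_i^{(h)}\|$ does not depend on $i$. Put $e_i^{(h)}=z_i^{(h)}/N_h$ and $\tan\theta_h=\alpha_h\nu(N_{h-1})/(HN_{h-1})$. Then $N_1=1$ and

$$e_i^{(h)}=\cos\theta_h\,e_i^{(h-1)}+\sin\theta_h\,\Psi_{N_{h-1}}(e_i^{(h-1)}),\qquad N_h=\frac{N_{h-1}}{\cos\theta_h}.\tag{3}$$

The map $\alpha\mapsto\theta$ is a homeomorphism onto the interior of $\Theta=[-\pi/2,\pi/2]^{H-1}$. Recursion (3) makes sense on all of $\Theta$ if we allow $N_h=\infty$. Define

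$$G(\theta)=(Ae_i^{(H)})_{i\le n},$$

so that $F=N_HG$ in the interior.

*Definition 3:* For $\theta,\theta'\in\Theta$, mark quantities evaluated at $\theta'$ by a prime, and let

$$d_h=\max_i\|e_i^{(h)}-e_i'^{(h)}\|,\qquad D_h=\inf_{u\in\mathbb R^n,\ \|v\|_2=1}\Big\|\sum_i\big(u_ie_i^{(h)}+v_ie_i'^{(h)}\big)\Big\|\le1 .$$

In particular, $D_H^2$ is the smallest eigenvalue of the conditional covariance of $G(\theta')$ given $G(\theta)$. Both quantities are governed by the function

$$\psi_N(t)=\min\{\sqrt t,\ \sqrt N\,t\},\qquad \psi_\infty(t)=\sqrt t.$$

*Lemma 2 (Upper bound for one layer):* For all $\theta$ and $h$, the Gram matrix of $e_1^{(h)},\dots,e_n^{(h)}$ is at least $\lambda\mathbf I$. Moreover,

$$d_h\le|\theta_h-\theta_h'|+C\psi_{N_{h-1}}(d_{h-1})+C\big|N_{h-1}^{-1/2}-(N'_{h-1})^{-1/2}\big|.\tag{4}$$

*Lemma 3 (Lower bounds for one layer):* Let $\gamma=\gamma(N_{h-1})$ and $\gamma'=\gamma(N'_{h-1})$. With an absolute constant $c$,

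$$D_h\ge\sqrt\lambda\,\big|\gamma\sin\theta_h\cos\theta_h'-\gamma'\cos\theta_h\sin\theta_h'\big|,\tag{5}$$

$$D_h\ge c\,|\sin\theta_h'|\;\psi_{N'_{h-1}}(D_{h-1}).\tag{6}$$

Let $J=[\pi/3,5\pi/12]$, and let $\rho_\infty$ be the uniform probability on $\{\pi/2\}\times J^{H-2}$. Write $g_\theta$ and $g_{\theta,\theta'}$ for the densities of $G(\theta)$ and $(G(\theta),G(\theta'))$. Set

$$\mu=\int g_\theta(0)\,d\rho_\infty,\qquad I=\iint g_{\theta,\theta'}(0,0)\,d\rho_\infty\,d\rho_\infty,\qquad p=\mu^2/I.$$

*Lemma 4 (The success probability):* If $n<q$, then $p>0$. There is an absolute constant $C_0$ such that, for $\delta\in(0,1)$, we have $n<q$ and $p\ge1-\delta$ whenever

$$H\ge C_0\log\frac{2n\log(3/\lambda)}{\delta}.\tag{7}$$

**Theorem 1 (The capacity of the gates).** *Let Assumption 1 hold and $\sigma=\tanh$.*

*(a) If $n\le(H-2)(H+3)/4$, then $\mathcal R=\mathbb R^n$ with probability at least $p>0$.*

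*(b) If $n>(H-2)(H+3)/4$, then almost surely $\|F(\alpha)\|_2\to\infty$ as $\|\alpha\|_2\to\infty$, and $\dim\mathcal R\le H-1<n$.*

*Remark 1:* In case (a) we have $n\le H^2$. Lemma 4 then gives $p\ge1-e^{-cH}$ for large $H$, with $c$ absolute, unless $\lambda$ is doubly exponentially small in $H$.

*Remark 2:* If $H-1<n\le Q$, then by (2) almost no label vector is fitted exactly. The gates must diverge as the error tends to zero.

### B. Exponential capacity with one more scalar

An output multiplier separates the accuracy from the size of the gates. The layers can then saturate completely, and each one takes the square root of small distances.

**Theorem 2 (The capacity with an output multiplier).** *Let Assumption 1 hold and $\sigma=\tanh$.*

*(a) If $n\le2^{H-2}-2$, then $\mathcal R^+=\mathbb R^n$ with probability at least $p>0$.*

*(b) If $n>2^{H-2}$, then almost surely $\dim\mathcal R^+\le2^{H-2}<n$.*

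The positive statements carry over to finite networks.

*Corollary 1 (Finite width):* Fix $\varepsilon,Y>0$. For all sufficiently large $m$, each of the following holds for network (1) with probability at least $p-\varepsilon$.

- If $n\le Q$, every $y$ with $\|y\|_2\le Y$ is within $\varepsilon$ of $(f(x_i,\alpha))_i$ for some $\alpha$.
- If $n<q$, every such $y$ is within $\varepsilon$ of $(sf(x_i,\alpha))_i$ for some $\alpha$ and some $s>0$.
- If $n<q$, the gates alone realize all $2^n$ sign patterns on the inputs.

In particular, the logarithmic depth (7) suffices for the last two statements to hold with probability at least $1-\delta-\varepsilon$.

### C. Comparison with unsaturated activations

**Theorem 3 (No gain for ReLU-like activations).** *Let Assumption 1 hold. Suppose that $\sigma$ is $C^1$ and Lipschitz, that $\sigma(t)-t\sigma'(t)$ is bounded, and that $\sigma(Nt)/N\to\max\{t,0\}$ as $N\to\infty$. If $n\ge H$, then almost surely $\dim\mathcal R\le H-1$ and $\dim\mathcal R^+\le H$.*

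Softplus, GeLU and swish satisfy these hypotheses. Their normalized features remain Lipschitz in the angles even when the gates are infinite, so no roughness develops.

## V. Conclusions

The gates of a wide random tanh N-F ResNet can fit quadratically many labels, with an exact threshold. With an output multiplier they can fit exponentially many. For ReLU-like activations, the parameter count remains an upper bound.

Three points remain open. Theorem 2 does not decide the two values $n=2^{H-2}-1$ and $n=2^{H-2}$. Corollary 1 gives no bound on the required width. Finally, our negative results concern the infinitely wide network, so they do not cover gates that diverge together with $m$.

## Appendix

### A. Proof of Lemma 1

Fix finitely many gate vectors. We claim that the inner products among the vectors $x_i^{(h)}(\alpha)$ and $m^{-1/2}(1,\dots,1)$ converge in probability to those among the $z_i^{(h)}(\alpha)$ and the constant $1$.

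Condition on the layers before $h$. The rows of $\mathbf W^{(h)}$ are independent, so each new inner product has conditional variance $O(1/m)$ when the previous norms are bounded. Its conditional mean is a continuous function of the previous inner products, and Definition 1 uses the same function. The claim follows by induction.

Given the weight matrices, the outputs are centered Gaussian, with the inner products at layer $H$ as covariances. This proves the lemma. ∎

### B. Proof of Lemma 2

Let $\mathbf C\succeq\lambda\mathbf I$ be the Gram matrix of unit vectors $e_i$. By Hermite expansion, the Gram matrix of the $\Psi_N(e_i)$ is a convex combination of the $\mathbf C^{\circ k}$ with $k\ge1$. The Schur product theorem gives $\mathbf C^{\circ k}\succeq\lambda\mathbf I\circ\mathbf C^{\circ(k-1)}=\lambda\mathbf I$. The first claim now follows from (3) by induction.

For (4), note that $E[Z^2\sigma'(NZ)^2]\le CN^{-3}$. Integrating in $N$ gives

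$$\|\sigma(NZ)-\sigma(N'Z)\|\le C|N^{-1/2}-(N')^{-1/2}|,\qquad N,N'\in[1,\infty].\tag{8}$$

Next let $Z=W_he$ and $Z'=W_he'$ for unit vectors at distance $t$, and let $r=\langle e,e'\rangle$. The Hermite expansion and the inequality $1-r^k\le k(1-r)$ give

$$\|\sigma(NZ)-\sigma(NZ')\|^2\le t^2N^2E\,\sigma'(NZ)^2\le CNt^2 .$$

If $Nt\ge1$, use instead (8) with $N'=\infty$, together with $\|\operatorname{sign}Z-\operatorname{sign}Z'\|^2=\frac4\pi\arccos r\le2t$. In both cases $\|\sigma(NZ)-\sigma(NZ')\|\le C\psi_N(t)$. Normalizing by $\nu$ changes only the constants.

Finally, (3) bounds $d_h$ by $|\theta_h-\theta'_h|+d_{h-1}$ plus the largest distance between corresponding $\Psi$ terms. Since $d_{h-1}\le\sqrt2\,\psi_{N_{h-1}}(d_{h-1})$, we obtain (4). ∎

### C. Proof of Lemma 3

Fix $u$ and a unit vector $v$, and let

$$S=\sum_i\big(u_ie_i^{(h)}+v_ie_i'^{(h)}\big),\qquad U=\sum_iu_ie_i^{(h-1)},\qquad V=\sum_iv_ie_i'^{(h-1)}.$$

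*Proof of (5).* The spaces $\mathcal H_{h-1}$ and $W_h\mathcal H_{h-1}$ are orthogonal. The projections of $S$ onto them are $S_1$ and $W_hS_2$, where

$$S_1=\cos\theta_h\,U+\cos\theta'_h\,V,\qquad S_2=\gamma\sin\theta_h\,U+\gamma'\sin\theta_h'\,V.$$

Eliminating $U$ gives

$$\gamma\sin\theta_h\,S_1-\cos\theta_h\,S_2=(\gamma\sin\theta_h\cos\theta_h'-\gamma'\cos\theta_h\sin\theta_h')\,V.$$

The left side has norm at most $\|S\|$ by Cauchy–Schwarz, and $\|V\|\ge\sqrt\lambda$ by Lemma 2.

*Proof of (6).* Put $t=D_{h-1}/2$, which we may assume is positive, and $N=N'_{h-1}$. Let $Z_i=W_he_i^{(h-1)}$ and $Z_i'=W_he_i'^{(h-1)}$. The conditional covariance of $Z'$ given $Z$ is at least $t^2\mathbf I$. So, in law, $Z'=X+t\zeta$, where $\zeta\sim\mathcal N(0,\mathbf I)$ is independent of the centered Gaussian vector $(Z,X)$. Each $X_i$ has variance $1-t^2\in[3/4,1]$.

Project $S$ onto the orthogonal complement of $\mathcal H_{h-1}$, and condition on $(Z,X)$. The terms containing $u$ become constant and the others become independent. Since $\nu\le1$,

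$$\|S\|^2\ge\sin^2\theta_h'\sum_iv_i^2\;E\operatorname{Var}\big(\sigma(NX_i+Nt\zeta_i)\mid X_i\big).$$

If $Nt\le1$, the event $|X_i|\le1/N$ has probability at least $c/N$. On it, the conditional variance is at least $cN^2t^2$, because $\sigma'$ is bounded below on $[-3,3]$.

If $Nt>1$, the event $|X_i|\le t$ has probability at least $ct$. On it, the activation is at least $\sigma(1)$ when $\zeta_i>2$ and at most $-\sigma(1)$ when $\zeta_i<-2$. The conditional variance is then at least $c$.

Each expectation is therefore at least $c\min\{Nt^2,t\}$, with $c$ absolute. ∎

### D. Proof of Lemma 4

We record two consequences of Lemmas 2 and 3. First, factoring the joint density into a marginal and a conditional density gives

$$\sup g_\theta\le C,\qquad \sup g_{\theta,\theta'}\le CD_H^{-n}.\tag{9}$$

Second, $\gamma'$ in (5) depends only on $\theta'_2,\dots,\theta'_{h-1}$. Dividing (5) by $\cos\theta_h\cos\theta_h'$ gives the following.

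*Interval property.* Fix $\theta$ and $\theta'_2,\dots,\theta'_{h-1}$. If $\theta_h,\theta_h'\in J$, then $D_h\le t$ confines $\theta'_h$ to an interval of length $Ct$.

On the support of $\rho_\infty$, inequality (6) reads

$$D_h\ge c\sqrt{D_{h-1}},\qquad 3\le h\le H.\tag{10}$$

Thus $D_H\le r$ forces $D_h\le Cr^{2^{H-h}}$ for these $h$. By the interval property and Fubini's theorem,

$$\text{the pairs with }D_H\le r\text{ have measure at most }C\prod_{h=3}^Hr^{2^{H-h}}=Cr^q.\tag{11}$$

If $n<q$, then $D_H^{-n}$ is integrable, so $I<\infty$ and $p>0$.

Now assume (7) with $C_0$ large, which implies $n<q$. All constants in the rest of this proof are absolute. Let $\boldsymbol\Sigma$ be the covariance of $(G(\theta),G(\theta'))$. A correlation matrix has determinant at most one, so $\mu\ge(2\pi)^{-n/2}$. Hence

$$1/p\le\iint(\det\boldsymbol\Sigma)^{-1/2}\,d\rho_\infty\,d\rho_\infty.$$

Follow any two of the $2n$ feature vectors through the layers, and let $r_h$ be the absolute value of their inner product. Two signs of Gaussians with correlation $r$ have correlation $\frac2\pi\arcsin r$. Since $\sin^2\ge3/4$ on $J$, recursion (3) gives

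$$r_h\le\chi(r_{h-1})\quad(h\ge3),\qquad \chi(r)=\frac r4+\frac3{2\pi}\arcsin r\le r.$$

The function $\chi$ is increasing and convex on $[0,1]$. It satisfies $1-\chi(1-t)\ge\frac23\sqrt t$, and $\chi(r)\le(1-c)r$ on $[0,3/4]$. In particular,

$$1-r_{3+k}\ge\tfrac49(1-r_3)^{2^{-k}}.$$

Put $s_0=\exp(-2^{H/4})$. If $1-r_3\ge s_0^2/3$, then $r_{3+k}\le3/4$ for $k=\lceil H/4\rceil+3$. At least $H/2$ layers remain, so $r_H\le\omega:=(1-c)^{H/2}$.

This conclusion applies to any two different samples, because $1-r_3\ge\lambda\ge s_0$ by (7). For the same sample at $\theta$ and $\theta'$, we have $r_3=\cos s$ with $s=|\theta_3-\theta'_3|$, so it applies when $s\ge s_0$. Also $2n\omega\le1/2$ by (7). For $s\ge s_0$, Gershgorin's theorem therefore gives

$$(\det\boldsymbol\Sigma)^{-1/2}\le(1-2n\omega)^{-n}.$$

For $s<s_0$, the covariance of $G(\theta)$ is still at least $\mathbf I/2$. By (5), $D_3\ge c\sqrt\lambda\,s$, and iterating (10) gives $D_H\ge c(\lambda s^2)^{2^{2-H}}$. Condition (7) ensures $n2^{2-H}\log(3/\lambda)\le1/4$, so

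$$(\det\boldsymbol\Sigma)^{-1/2}\le2^{n/2}D_H^{-n}\le C^ns^{-1/2}.$$

Integrating and using (7) once more, we get $1/p\le(1-2n\omega)^{-n}+C^n\sqrt{s_0}\le1+\delta$. ∎

### E. Two standard tools

**Second moments.** Let $\mathcal S\subset\mathbb R^n$ be a random closed set. Suppose that for each open ball $B$ there are variables $M_T(B)\ge0$ such that $M_T(B)>0$ implies $\mathcal S\cap B\neq\emptyset$. Suppose also that, as $T\to\infty$,

$$E\,M_T(B)\to\mu,\qquad E[M_T(B)M_T(B')]\to I<\infty\quad\text{for all }B,B'.\tag{12}$$

Then $\mathcal S=\mathbb R^n$ with probability at least $p$.

Indeed, (12) gives $M_T(B)-M_T(B')\to0$ in $L^2$. For $0<\varepsilon<\mu$, the Paley–Zygmund inequality gives $\liminf_TP(M_T(B)>\varepsilon)\ge(\mu-\varepsilon)^2/I$. Thus $\mathcal S$ meets all balls of any given finite family with probability at least $\mu^2/I$. Let the family increase to all rational balls.

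**Coverings.** By (4), the vectors $e_i^{(H)}$ are Hölder on $\Theta$, since $1/N_h$ is a product of cosines. The covering numbers $\mathcal N(r)$ of $\Theta$ in the pseudometric $d_H$ are therefore polynomially bounded in $1/r$. Dudley's entropy bound [18, Sec. 1.3] gives a continuous version of $G$ with

$$E\sup_{d_H\le r}\|G(\theta)-G(\theta')\|_2\le C\int_0^r\sqrt{\log\mathcal N(t)}\,dt\le Cr\sqrt{\log(1/r)}$$

for small $r$. Apply Markov's inequality and Borel–Cantelli along dyadic $r$. Almost surely, for every $\varepsilon>0$ and all sufficiently small $r$,

$$\sup_{d_H\le r}\|G(\theta)-G(\theta')\|_2\le r^{1-\varepsilon}.\tag{13}$$

Say that a subset of $\Theta$ *has exponent* $k$ if, for all small $r$, it can be covered by $Cr^{-k}$ sets of $d_H$-diameter at most $r$.

*Covering property.* If $\Theta$ is a countable union of sets of exponent $k<n$, then almost surely $G$ has no zero, and $\mathbb R\cdot G(\Theta)$ is a closed set of dimension at most $k+1$.

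To prove this, note first that (13) gives $\dim G(\Theta)\le k$, and hence the bound on dimension. Next fix one of the countably many sets, and choose a representative in each member of its cover. By (9), the probability that some representative has $\|G\|_2\le r^{1-\varepsilon}$ is at most $Cr^{n(1-\varepsilon)-k}$. For small $\varepsilon$ this is summable over dyadic $r$, so (13) excludes zeros. Finally, the cone over a compact set that avoids the origin is closed.

### F. Proof of Theorem 1(a)

For $T\ge1$, define a probability $\rho_T$ on the interior of $\Theta$ as follows. Let $\cos\theta_2=1/R$, with $\log R$ uniform on $[T,2T]$. Independently, let $(\theta_3,\dots,\theta_H)$ be uniform on $J^{H-2}$. Then $R\le N_h\le CR$ for $h\ge2$. Put

$$M_T(B)=\frac1{|B|}\int N_H^n\,\mathbf 1\{N_HG(\theta)\in B\}\,d\rho_T(\theta).$$

We verify (12) for $\mathcal S=\mathcal R$. Constants may now depend on $B$ and $B'$. Using $(\log R)/T\in[1,2]$ as a coordinate places all the $\rho_T$ on one probability space.

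The mean of $M_T(B)$ is the average of $g_\theta(y/N_H)$ over $\theta$ and $y\in B$. It tends to $\mu$ by (9) and the continuity of the covariance.

The mixed moment is $\iint k\,d\rho_T\,d\rho_T$, where

$$k(\theta,\theta')=\frac{(N_HN_H')^n}{|B||B'|}\,P\big(N_HG(\theta)\in B,\ N_H'G(\theta')\in B'\big).$$

This is the average of $g_{\theta,\theta'}(y/N_H,y'/N'_H)$ over $B\times B'$. If $\theta_3\ne\theta_3'$, the limiting covariance is nondegenerate by (5) and (10). So $k$ converges almost everywhere to the integrand of $I$. By (9),

$$k\le C\min\{D_H^{-1},R\}^n,$$

and the same holds with $\theta$ and $\theta'$ exchanged. We split the pairs according to their scales.

*Distant scales: $|\log R-\log R'|>1$.* By symmetry, take $R'>R$. Inequality (5) at $h=2$ gives

$$D_2\ge c|\sin(\theta_2-\theta_2')|\ge c\,|1/R-1/R'|,\tag{14}$$

so $D_2\ge c/R'$. Inequality (6) gives $D_h\ge cD_{h-1}$, and hence $D_h\ge c/R'$ for every $h\ge2$. Therefore $\psi_{R'}(D_{h-1})\ge c\sqrt{D_{h-1}}$ for $h\ge3$.

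It follows that (10) and (11) hold for these pairs, uniformly in $T$. Since $n<q$, the functions $k$ restricted to them are uniformly integrable. Almost every pair has distant scales once $T$ is large, so their contribution tends to $I$.

*Comparable scales: $|\log R-\log R'|\le1$.* Fix $\theta$. The set of such $\theta'$ has measure at most $2/T$. For $r\in[1/R,1]$, let $V(r)$ be the measure of its subset on which $D_H\le r$, and put $\kappa=\max\{r,R^{-1/2}\}$.

By (6), $D_{h-1}\le C\max\{D_h^2,D_hR^{-1/2}\}$ for $h\ge3$. On this subset, downward induction gives

$$D_h\le Cr\kappa^{H-h},\qquad 2\le h\le H.$$

By (14), $\log R'$ is confined to an interval of length $C\min\{1,Rr\kappa^{H-2}\}$. Applying the interval property to the other coordinates, we obtain

$$V(r)\le\frac CT\min\{1,Rr\kappa^{H-2}\}\prod_{h=3}^Hr\kappa^{H-h}.$$

Put $b=(H-1)(H-2)/4-1=Q-H+1>0$. The last bound implies

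$$V(r)\le\frac CT\begin{cases}r^{(H-1)(H-2)/2},&r\ge R^{-1/2},\\ r^{H-1}R^{-b},&r\le R^{-1/2}.\end{cases}$$

Since $n\le Q$, the integral of $k$ over these $\theta'$ is at most

$$\frac CT+C\int_{1/R}^1\frac{V(r)}{r^{Q+1}}\,dr\le\frac CT\Big(1+\int_0^1r^{\frac{(H-1)(H-2)}2-Q-1}dr+R^{-b}\int_{1/R}^\infty r^{-b-1}dr\Big)\le\frac CT .$$

This tends to zero uniformly in $\theta$, including when $n=Q$. Thus (12) holds. ∎

### G. Proof of Theorem 1(b)

We first cover $\{N_H\le R\}$, for $R\ge2$, by $C(\log R)^{H-1}R^Q$ sets of $d_H$-diameter at most $C/R$.

Use the coordinates $\tau_h=\operatorname{arsinh}(\tan\theta_h)$. Then $N_h=\prod_{j=2}^h\cosh\tau_j$ and $d\theta_h/d\tau_h=N_{h-1}/N_h$. The region meets at most $C(\log R)^{H-1}$ unit lattice cubes. On each of them, every $N_h$ varies by a bounded factor. Fix such a cube, and evaluate the $N_h$ below at one of its points with $N_H\le R$.

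For two points of the cube, put $\delta_h=|\tau_h-\tau'_h|$. Inequality (4) gives

$$d_h\le C\Big(\frac{N_{h-1}}{N_h}\delta_h+\sqrt{N_{h-1}}\,d_{h-1}+N_{h-1}^{-1/2}\sum_{j<h}\delta_j\Big).$$

Define $b_1=0$ and $b_h=\sqrt{N_{h-1}}\,b_{h-1}+\delta_hN_{h-1}/N_h$. By induction, $b_h\ge\sum_{j\le h}\delta_j/N_h$. The last term in the parentheses is thus at most $\sqrt{N_{h-1}}\,b_{h-1}$, and another induction gives $d_h\le Cb_h$. Hence

$$d_H\le C\sum_{j=2}^H\ell_j\delta_j,\qquad \ell_j=\frac{N_{j-1}}{N_j}\prod_{h=j}^{H-1}\sqrt{N_h}.$$

Since $1=N_1\le N_2\le\dots\le N_H\le R$, we have $\ell_j\le L_j$, where

$$L_2=N_2^{-1/2}R^{(H-3)/2},\qquad L_3=N_2^{1/2}R^{(H-4)/2},\qquad L_j=R^{(H-j)/2}\quad(j\ge4).$$

All the $L_j$ are at least one. Cut the $j$-th side of the cube into $\lceil RL_j\rceil$ equal parts. The resulting cells have $d_H$-diameter at most $C/R$, and their number is at most

$$CR^{(H-1)+(2H-7)/2+(H-3)(H-4)/4}=CR^Q.$$

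This gives the required cover.

Now take $R=2^l$, and choose $\varepsilon>0$ with $n(1-2\varepsilon)>Q$. Choose a representative in each cell. By (9), the probability that some representative has $\|G\|_2\le R^{-1+2\varepsilon}$ is at most $Cl^{H-1}R^{Q-n(1-2\varepsilon)}$. This is summable in $l$.

By Borel–Cantelli and (13), almost surely, for all large $l$, we have $\|G\|_2\ge\frac12R^{-1+2\varepsilon}$ throughout $\{N_H\le R\}$. Therefore $\|F\|_2\ge\frac14R^{2\varepsilon}$ on $\{R/2\le N_H\le R\}$.

Since $N_H\ge c\|\alpha\|_2$, we conclude that $\|F(\alpha)\|_2\to\infty$ as $\|\alpha\|_2\to\infty$. The range of $F$ is thus closed, and (2) completes the proof. ∎

### H. Proofs of Theorem 2 and Corollary 1

*Theorem 2(a).* Put

$$M_T(B)=\frac{T^n}{|B|}\int\mathbf 1\{TG(\theta)\in B\}\,d\rho_\infty(\theta).$$

Since $n<q$, (12) follows from (9), (11) and dominated convergence. If $M_T(B)>0$, then by continuity $TG(\theta)\in B$ at some interior point $\theta$. There $(T/N_H)F\in B$, so $\mathcal R^+$ meets $B$.

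*Theorem 2(b).* We show that $\Theta$ is a countable union of sets of exponent $q$. Compact subsets of the interior have exponent $H-1<q$, because the features are Lipschitz there.

At a boundary point, let $j$ be the first index with $|\theta_j|=\pi/2$. Fix $j$ and $\theta_j$, and restrict $(\theta_2,\dots,\theta_{j-1})$ to a compact box inside the open cube. Countably many such sets cover the boundary.

On each of them, $e_i^{(j)}$ is Lipschitz in the first $j-2$ coordinates. For $h>j$ we have $N_{h-1}=\infty$, so (4) becomes

$$d_h\le|\theta_h-\theta'_h|+C\sqrt{d_{h-1}}.$$

Take boxes with side $r^{2^{H-j}}$ in the first $j-2$ coordinates, and side $r^{2^{H-h}}$ in each coordinate $h>j$. They have $d_H$-diameter at most $Cr$. The resulting exponent is

$$(j-2)2^{H-j}+\sum_{h=j+1}^H2^{H-h}=(j-1)2^{H-j}-1\le q.$$

By the covering property, $\mathbb R\cdot G(\Theta)$ is closed and has dimension at most $q+1=2^{H-2}$. It contains $\mathcal R^+$. ∎

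*Corollary 1.* Enumerate the rational gate vectors. Let $E_k$ be the event that the open $\varepsilon$-balls around the first $k$ outputs cover $\{\|y\|_2\le Y\}$. By continuity and compactness, $\mathcal R=\mathbb R^n$ implies that some $E_k$ occurs. So $P(E_k)>p-\varepsilon$ for some fixed $k$.

The event $E_k$ is an open condition on finitely many outputs. Lemma 1 and the portmanteau theorem give the first statement. The second follows in the same way from rational pairs $(\alpha,s)$. For the third, apply the second with $Y=\sqrt n$ and accuracy below one. ∎

### I. Proof of Theorem 3

Redefine $\theta_h=\arctan(\alpha_h/H)$, $N_h=\prod_{j=2}^h(\cos\theta_j)^{-1}$ and $e_i^{(h)}=z_i^{(h)}/N_h$. Define $G$ as before, so that $F=N_HG$. With $\sigma_N(t)=\sigma(Nt)/N$ and $\sigma_\infty(t)=\max\{t,0\}$,

$$e_i^{(h)}=\cos\theta_h\,e_i^{(h-1)}+\sin\theta_h\,\sigma_{N_{h-1}}(W_he_i^{(h-1)}).$$

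The derivative of $\sigma_N(t)$ with respect to $1/N$ is $\sigma(Nt)-Nt\sigma'(Nt)$, which is bounded. Thus $\sigma_N(t)$ is jointly Lipschitz in $(t,1/N)$. By induction, the $e_i^{(H)}$ are Lipschitz on all of $\Theta$. So (13) holds, and $\Theta$ has exponent $H-1$.

Next, the $e_i^{(h)}$ are linearly independent at every $\theta$. For $h=1$ this is the statement $\lambda>0$. Assume it for $h-1$, and suppose that $\sum_iv_ie_i^{(h)}=0$. If $\sin\theta_h=0$, then $v=0$ at once. Otherwise, the independence of $W_h$ from the earlier layers forces $\sum_iv_i\sigma_{N_{h-1}}(W_he_i^{(h-1)})$ to be almost surely constant. The Gaussian vector $(W_he_i^{(h-1)})_i$ has full support, and $\sigma_{N_{h-1}}$ is continuous and nonconstant. Hence $v=0$ again.

By compactness, the densities $g_\theta$ are uniformly bounded, so the covering property applies with $k=H-1<n$. It gives $\dim\mathcal R^+\le H$ and $\min_\Theta\|G\|_2>0$. The latter implies $\|F(\alpha)\|_2\to\infty$ as $\|\alpha\|_2\to\infty$. The range of $F$ is therefore closed, and (2) gives $\dim\mathcal R\le H-1$. ∎
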